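# The Price of Recycling a Masked Denoiser: Hidden State and Query Bounds for Uniform Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform diffusion can be run with a masked diffusion model: Gourevitch et al. recover its joint law by carrying a hidden mask, one bit per token, along the reverse chain. We ask how much of this state can be removed by a sampler that uses the masked model as a black box and must reproduce the joint law for every data distribution. Suppose the sampler keeps $b$ hidden bits between steps, makes $Q$ calls, and visits the noise level $\alpha=1/2$. For vocabulary size $K$ and length $L\to\infty$, we prove that

$$b+\log_2Q\ \ge\ \Big(1-O\Big(\frac{\log\log K}{\log K}\Big)\Big)L .$$

This holds even if the masked denoiser is exact to infinite precision and the allowed total variation error is any constant below one. The trade-off is attained for every $b\le L$ as $K\to\infty$. For each fixed $K\ge2$ the bound remains linear in $L$, and computing the uniform denoiser from the exact masked one takes exponentially many calls in the worst case. When the masked model is accessed through exact posterior samples, we find the optimal exponent for binary tokens on any fixed time grid. It is the exponent of Prange's decoding algorithm, at most about $0.121$ bits per token, and a sampler without hidden state attains it for every data distribution.

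## 1 Introduction

Masked Diffusion Models (MDM) hide tokens behind a dedicated symbol, while Uniform Diffusion Models (UDM) overwrite them with random tokens [2, 3]. A masked denoiser is told which positions are corrupted. A uniform denoiser has to infer them.

Gourevitch et al. [1] give two kinds of reductions. Within UDM, they convert between the denoiser, the leave-one-out denoiser and the score. Across the two processes, their Masked Uniform Diffusion Model (MUDM) reproduces the whole UDM path law from the masked posterior [1, Proposition 4]. The second reduction needs an auxiliary variable, which marks the corrupted positions and is resampled after every step.

Can this variable be shortened, or removed by a conversion formula from the masked to the uniform denoiser? Information is not the obstacle, since the masked denoiser determines the data distribution. Moreover, an exact answer depends on every data point compatible with the query, so suitable combinations of answers might locate the corrupted positions. We show that in the worst case they cannot do so efficiently.

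**Contributions.** Our results concern black-box samplers that must work for every data distribution, with $K$ fixed and $L\to\infty$.

We first prove a trade-off between hidden state and calls to the *exact* masked denoiser (Propositions 1 and 2). On a grid containing $\alpha=1/2$, a sampler with subexponentially many calls must keep a $1-o_K(1)$ fraction of the $L$ bits used by MUDM. Up to this error, each bit removed doubles the number of calls. The same construction shows, for every $K\ge2$, that the conversions of [1] have no query-efficient extension from MDM to UDM (Proposition 3). The closest oracle separation between the two models is polynomial and uses an adversarially perturbed denoiser [7]. Ours concerns a different task, is exponential, and needs neither a perturbation nor a complexity assumption.

We then consider the access that MUDM itself uses, namely exact samples from the masked posterior. Here we obtain an explicit lower bound for every $K$, about $0.71$ bits per token for the GPT-2 vocabulary (Proposition 4). For $K=2$ we match the bound by extending information set decoding from linear codes to arbitrary distributions (Proposition 5).

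**Notation.** Sequences belong to $\mathsf X=[K]^L$. We write $x^\ell$ for a token, $x^S$ for the restriction to $S\subseteq[L]$, and $p(x^S)$ for the corresponding marginal probability. Logarithms are natural unless a base is shown, and $h$ is the binary entropy. A masked sequence is identified with the *cylinder* $A\subseteq\mathsf X$ of its completions, and $v(A)$ is its number of visible positions.

## 2 Preliminaries on uniform diffusion and masked oracles

For $\alpha\in[0,1]$, let

$$q_\alpha(y|x)=\prod_{\ell=1}^L\Big(\alpha\,\mathbb 1\{y^\ell=x^\ell\}+\frac{1-\alpha}{K}\Big).$$

Fix a strictly decreasing schedule with $\alpha_0=1$ and $\alpha_1=0$. UDM is the Markov process with $X_0\sim p_0$ and transition $q_{\alpha_t/\alpha_s}$ from time $s$ to time $t$. Its marginals are denoted by $p_t$. The law of $X_s$ given $(X_0,X_t)$, called the bridge, does not depend on $p_0$.

For $\alpha\in(0,1)$, the probability that a token is unchanged and the capacity of the token channel are

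$$\rho=\alpha+\frac{1-\alpha}K,\qquad C=\rho\log(K\rho)+(1-\rho)\log(1-\alpha).$$

Our exponents are expressed through

$$D(\kappa)=h(\kappa)-\rho\,h(\kappa/\rho),\qquad 0\le\kappa\le\alpha. \tag{1}$$

A random set of $\kappa L$ positions lies inside a given set of $\rho L$ positions with probability $e^{-D(\kappa)L+o(L)}$. The function $D$ increases strictly from $D(0)=0$ to $D(\alpha)=\alpha\log K-C$. Since $D\le h$, this gives

$$\alpha\log K-\log2\le C<\alpha\log K,\qquad D(\kappa)<\log K-C. \tag{2}$$

**Two ways to call a masked model.** A query is a cylinder $A$. If $p_0(A)=0$, the answer is $\bot$. Otherwise:

- a *denoiser call* returns the exact real numbers $p_0(X_0^\ell=u\mid A)$ for all positions $\ell$ and tokens $u$;
- a *posterior call* returns a fresh sample from $p_0(\cdot\mid A)$.

By the chain rule, $L$ denoiser calls simulate one posterior call.

**Samplers with hidden state.** Fix a grid $0=t_0<\dots<t_n=1$. A *$(b,Q)$-sampler* is a Markov chain $(\hat X_{t_i},W_i)$, run from $i=n$ to $i=0$, with $W_i\in\{0,1\}^b$. Its initialization and transitions are randomized adaptive algorithms that access $p_0$ only through calls. Each has a worst-case call budget, and these budgets sum to at most $Q$, where $Q\ge1$.

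Computation and working memory within a step are unlimited. Only $(\hat X_{t_i},W_i)$ passes to the next step, so a random seed shared between steps counts toward $b$.

Consider a sequence of samplers indexed by $L$, whose grids contain a time $t$ with $\alpha_t=\alpha$. We say that it *fails at level $\alpha$* if

$$\sup_{p_0}\ \mathrm{TV}\big(\mathrm{Law}(\hat X_0,\hat X_t),\ \mathrm{Law}(X_0,X_t)\big)\longrightarrow1 .$$

The error on the full path law then also tends to one. The joint law is essential here: single-time marginals can be matched without hidden state, by corrupting a fresh sample of $p_0$ at each step.

## 3 Trading hidden state for denoiser calls

### 3.1 Storing part of the mask

MUDM is stated in [1] with real-valued transition times. Its next step uses only the set of positions whose transition time exceeds $t$, so it needs $L$ hidden bits and one posterior call per step. One can instead store part of this set and enumerate the rest.

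> **Proposition 1.** For every $K\ge2$, every grid and every integer $0\le b\le L$, there is a $(b,\,2nL\,2^{L-b})$-sampler with denoiser calls whose path has exactly the UDM law for every $p_0$.

The proof is in Appendix A. On grids of subexponential size, this gives $b+\log_2Q\le L+o(L)$.

### 3.2 A lower bound with the exact denoiser

Let $\gamma_K(\alpha)$ be the supremum of all $\gamma>0$ for which there exist $0<\delta<\kappa\le\alpha$, with $\delta<1/2$, such that

$$\gamma<D(\kappa-\delta)-h(\delta),\qquad \gamma<\delta\log K,\qquad \gamma+\kappa\log K+3\kappa\log\frac{2e}{\kappa}<C. \tag{3}$$

> **Proposition 2.** Fix $K\ge2$, $\alpha\in(0,1)$ and $0<\gamma<\gamma_K(\alpha)$. Every sequence of $(b,Q)$-samplers with denoiser calls that visits level $\alpha$ and satisfies $2^bQ\le e^{\gamma L}$ fails at that level. Moreover, $\gamma_K(\alpha)>0$ for all $K\ge 2$, and for fixed $\alpha$ and $K\to\infty$,
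> $$\gamma_K(\alpha)\ge h(\alpha)-O\Big(\frac{\log\log K}{\log K}\Big).$$

The proof is in Appendices B and C. Since $h(1/2)=\log2$, Propositions 1 and 2 match along the entire trade-off as $K\to\infty$.

**Why hidden state can be exchanged for calls.** Given a noisy sequence, restart the sampler once from each of its $2^b$ hidden states. If the sampler has the right joint law and $X_t$ essentially determines $X_0$, one of these runs must recover $X_0$. It therefore suffices to construct distributions on which recovery is statistically possible but takes many calls.

**Why exact answers do not help.** We use a random code with slightly randomized weights. The clean sequence contributes to every answer whose query contains it, and this contribution cannot be rounded away. We show that it is hidden by the randomness of the other weights.

The main step controls all linear combinations $f$ of the queried cylinders, including those with large cancelling coefficients. Unless some query nearly guesses $\kappa L$ clean tokens, $f(X_0)^2$ is negligible compared with the sum of $f^2$ over the other codewords.

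### 3.3 No efficient conversion to the uniform denoiser

The prediction $\alpha\,\mathbb 1\{\cdot=X_t^\ell\}+(1-\alpha)/K$ makes no calls and has cross-entropy $\log K-C$ per token. Exponentially many calls can be necessary to improve on it.

> **Proposition 3.** Fix $K,\alpha,\gamma$ as in Proposition 2, with $\alpha_t=\alpha$. Consider any sequence of algorithms that receive $X_t$, make at most $e^{\gamma L}$ denoiser calls, and output token distributions $d^1,\dots,d^L$. There are data distributions for which
> $$\mathbb E\Big[-\sum_{\ell}\log d^\ell(X_0^\ell)\Big]\ge(\log K-C-o(1))L,$$
> while the exact UDM denoiser has cross-entropy $o(L)$.

The proof is in Appendices B and C. The leave-one-out denoiser and the score are equally hard to obtain, because the formulas of [1] turn either into the denoiser without further calls.

**Remark 1 (The absorbing-state construction).** The other lifting in [1] behaves differently. It conditions on a sequence $u$ of absorbing tokens. At level $\bar\alpha$ and input $x_t=u=y$, its posterior is proportional to
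$$p_0(x)\prod_\ell\big(\bar\alpha\,\mathbb 1\{x^\ell=y^\ell\}+1-\bar\alpha\big).$$
For $\bar\alpha=\alpha/\rho$, this is the UDM posterior at level $\alpha$. An absorbing-state posterior that is exact on all inputs therefore needs no hidden state, although the input $x_t=u$ is exponentially rare in training.

## 4 Posterior calls and Prange's exponent

Define
$$\Gamma_K(\alpha)=D\Big(\frac{C}{\log K}\Big).$$

> **Proposition 4.** Fix $K\ge2$, $\alpha\in(0,1)$ and $0<\gamma<\Gamma_K(\alpha)$. Every sequence of $(b,Q)$-samplers with posterior calls that visits level $\alpha$ and satisfies $2^bQ\le e^{\gamma L}$ fails at that level.

The proof is in Appendix D. For $K=50257$ and $\alpha=1/2$, we have $\Gamma_K(\alpha)/\log2\approx0.71$.

The quantity $\Gamma_K$ is the exponent of Prange's algorithm [11] for a linear code whose rate equals capacity. That algorithm guesses an error-free set of positions and decodes the remaining positions as erasures. For binary tokens, the same exponent suffices for posterior sampling under any prior.

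> **Proposition 5.** Let $K=2$, fix a grid with $n\ge2$, and let $\gamma>\max_{0<i<n}\Gamma_2(\alpha_{t_i})$. For large $L$ there is a $(0,e^{\gamma L})$-sampler with posterior calls whose path law is within $o(1)$ of the UDM law in total variation, uniformly over $p_0$. For any fixed $K$, the same holds when $\gamma$ exceeds $\alpha\log K-C$ at every interior level of the grid.

The proof is in Appendix E. For binary tokens, Propositions 4 and 5 show that the optimal exponential growth rate of $2^bQ$ is exactly $\max_{0<i<n}\Gamma_2(\alpha_{t_i})$. The largest value of $\Gamma_2/\log 2$ is about $0.121$, reached near $\alpha=0.75$.

Each step draws a clean sequence with Algorithm 1 and then applies the bridge.

**Algorithm 1: Information set posterior sampler**

*Require:* noisy sequence $y$, level $\alpha$, density $\kappa\le\alpha$, number of proposals $m$. Set $\alpha'=(\alpha-\kappa)/(1-\kappa)$.

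1. For $i=1,\dots,m$, independently:
   - draw $S_i\subseteq[L]$, including each position with probability $\kappa$;
   - draw $x_i\sim p_0(\cdot\mid X_0^{S_i}=y^{S_i})$;
   - estimate $p_0(y^{S_i})$ by $\hat p_i$, using the chain rule and polynomially many posterior calls;
   - assign the weight $\hat p_i\,q_{\alpha'}(y^{S_i^c}|x_i^{S_i^c})$, or zero if the draw returned $\bot$.
2. Return one $x_i$ with probability proportional to its weight. If all weights vanish, return $y$.

The mask of MUDM corresponds to $\kappa=\alpha$. For $K=2$ we use the smaller density $C/\log2$, at which masking and uniform noise have equal capacity.

## 5 Related Works

**Uniform diffusion with auxiliary variables.** Latent transition times appear in [4], and latent corruption masks in [5]. The resampling step that gives the exact UDM path law is due to [1], and Proposition 1 is a direct extension of it. Conversions between the parameterizations of one process are studied in [1, 6], and [18] proves sampling guarantees given a leave-one-out denoiser. We know of no earlier lower bound on the size of the auxiliary variable.

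**Oracle lower bounds.** Xun and Price [8] and Chen and Wang [7] use random codebooks as hard distributions for diffusion sampling, and we follow them in this choice. In [7], uniform diffusion samples such a distribution in $\tilde O(\sqrt L)$ calls, while masked diffusion needs $\tilde\Omega(L)$ calls to a suitably chosen approximate oracle. For exact conditional marginals, Anari, Gao and Rubinstein [9] prove a polynomial lower bound on parallel rounds. The masked lower bounds in [7, 9] concern sampling from $p_0$, which never needs more than $L$ exact calls. Gupta et al. [10] prove, under a cryptographic assumption, that posterior sampling can be intractable for Gaussian diffusion priors.

**Errors and erasures.** Linear codes are easy to decode from erasures and are believed to be hard to decode from errors. They give no exponential query lower bound, since a linear code can be learned from $O(L)$ samples. Prange's exponent is classical [11, 12], and Zhou et al. [13] adapt his algorithm to Gibbs sampling for random systems of parity constraints. Proposition 5 assumes no algebraic structure. It uses the "more capable" order of Körner and Marton [14], Mrs. Gerber's Lemma [15], and the principle that the typical likelihood ratio governs the cost of importance sampling [16].

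**Proof techniques.** Appendix C combines three known ideas: random restrictions that turn sparse polynomials into low-degree ones, the small-ball method [17], and the analysis of adaptive Gaussian measurements familiar from differential privacy.

## 6 Conclusion

For large vocabularies, the hidden mask of MUDM has asymptotically optimal length among black-box samplers that make subexponentially many calls and visit $\alpha=1/2$. Exactness of the masked denoiser does not change this. For binary tokens and posterior calls, the optimal combined cost of state and calls is Prange's exponent.

**Limitations and future work.** The bounds are worst-case. Our hard distributions have exponentially large random supports, and the results imply nothing quantitative about natural language. They concern statistical closeness of the joint law, so they do not exclude samplers that only fool efficient tests. The exact exponent remains open for posterior calls with fixed $K\ge3$, and for denoiser calls with any fixed $K$.

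## Appendix Outline

Appendix A constructs the samplers of Proposition 1. Appendix B reduces all the lower bounds to a hiding property. Appendix C establishes this property for denoiser calls, proving Propositions 2 and 3. Appendix D establishes it for posterior calls, proving Proposition 4. Appendix E analyzes Algorithm 1.

## A Proof of Proposition 1

Generate $X_t$ by drawing a set $S$ with independent inclusion probabilities $\alpha_t$, copying $X_0$ on $S$, and using uniform tokens elsewhere. Bayes' rule gives three facts:

1. $\mathbb P(S\mid X_t=y)\propto\big(K\alpha_t/(1-\alpha_t)\big)^{|S|}\,p_0(y^S)$.
2. Given $(X_t,S)=(y,S)$, the law of $X_0$ is $p_0(\cdot\mid X_0^S=y^S)$.
3. Given $(X_0,X_t)$, each agreeing position belongs to $S$ independently with probability $\alpha_t/(\alpha_t+(1-\alpha_t)/K)$, and no other position does.

The sampler stores $W=S\cap[b]$. It starts from a uniform sequence and $W=\emptyset$. A step from $t$ to $s$ proceeds as follows.

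It evaluates the weight in fact 1 for each of the $2^{L-b}$ completions of $W$, using at most $L$ calls for each, and samples a completion. It draws $X_0$ by fact 2 with at most $L$ further calls. It then draws $X_s$ from the bridge, and the new $W$ by fact 3 at time $s$.

Assume inductively that the visible path down to $t$ has the UDM law, and that given this path, $W$ has the law of $S\cap[b]$ given $X_t$. The sampled $X_0$ then has the UDM posterior law given the path. Hence $(X_0,X_s)$ and the earlier path have their joint UDM law. By the Markov property, $X_0$ given the extended path has the posterior law at time $s$. Fact 3 restores the induction hypothesis. ∎

## B Reduction to a hiding property

Fix $K$ and $\alpha$. Write $(X,Y)=(X_0,X_t)$ and $q=q_\alpha$. Let $\mathcal T$ be the event that the number of agreements between $X$ and $Y$ is within $L^{2/3}$ of $\rho L$. Then $\mathbb P(\mathcal T)\to1$, and on $\mathcal T$,

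$$-\log q(Y|X)=(\log K-C)L+O(L^{2/3}). \tag{4}$$

Let $x^*(y)$ be a point of the support of $p_0$ nearest to $y$ in Hamming distance, with ties broken by a fixed rule.

Call a law of $(X,Y,Z)$ *blind* if $X$ is uniform, $Y\sim q(\cdot|X)$, and $Z$ is independent of $X$ given $Y$. Under a blind law, $X$ given $(Y,Z)$ has mass function $q(Y|\cdot)$.

A sequence of random distributions $p_0$ is *$\gamma$-hiding* for an oracle if the following hold, with probabilities averaged over $p_0$:

- **(H1)** $\mathbb P(x^*(Y)\ne X)\to0$.
- **(H2)** For any algorithms that receive $Y$, make at most $e^{\gamma L}$ calls and output $Z$, the law of $(X,Y,Z)$ is within $o(1)$ of a blind law in total variation.

**Lemma 1.** Suppose a $\gamma$-hiding sequence exists and $\gamma<\log K-C$. Then samplers that visit level $\alpha$ with $2^bQ\le e^{\gamma L}$ fail at that level, and the conclusion of Proposition 3 holds for this oracle.

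*Proof.* For a given $p_0$, define
$$r(x,y)=\max_{\omega\in\{0,1\}^b}\mathbb P\big(\text{the sampler, started at time $t$ from $(y,\omega)$, ends at }x\big).$$
Given $Y$, run the sampler once from each $(Y,\omega)$, and let $Z$ be the list of outputs. This uses at most $2^bQ$ calls, and $\mathbb P(X\in Z)\ge\mathbb E\,r(X,Y)$.

Under a blind law, (4) gives
$$\mathbb P(X\in Z)\le o(1)+2^be^{-(\log K-C)L+o(L)}=o(1).$$
By (H1), (H2) and averaging, there are deterministic $p_0$ and positive $\varepsilon_L\to0$ with
$$\mathbb E\,r(X,Y)+\mathbb P(x^*(Y)\neq X)\le\varepsilon_L .$$

Consider $E=\{(x,y):x=x^*(y),\ r(x,y)\le\sqrt{\varepsilon_L}\}$. By Markov's inequality, its UDM probability is at least $1-\varepsilon_L-\sqrt{\varepsilon_L}$. For the sampler, whatever the conditional law of its hidden state,
$$\mathbb P\big(\hat X_0=x^*(y)\mid\hat X_t=y\big)\le r(x^*(y),y).$$
So the sampler gives $E$ probability at most $\sqrt{\varepsilon_L}$, and it fails.

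For the second claim, put $d(x)=\prod_\ell d^\ell(x^\ell)$. Under a blind law, $\mathbb E[d(X)/q(Y|X)]=1$. Markov's inequality and (4) give
$$-\log d(X)\ge(\log K-C)L-O(L^{2/3})$$
with probability $1-o(1)$. By (H1), (H2) and averaging, there are deterministic $p_0$ for which this inequality and $x^*(Y)=X$ both hold with probability $1-o(1)$. The loss is nonnegative, so the bound on its expectation follows. The exact denoiser has loss $\sum_\ell H(X^\ell|Y)=o(L)$ by Fano's inequality. ∎

The next lemma bounds the chance that a blind query contains the clean sequence.

**Lemma 2.** Let $0<\kappa\le\alpha$ and $a=(\rho-\kappa)/(1-\kappa)$, so that $1/K\le a<1$. If $X$ is uniform, then uniformly over $y$ and cylinders $A$,
$$\mathbb P(\mathcal T,\ X\in A\mid Y=y)\le e^{-D(\kappa)L+o(L)}\,a^{\,v(A)-\kappa L}.$$

*Proof.* Consider the product law in which a token equals $y^\ell$ with probability $a$, and is otherwise uniform on the other $K-1$ tokens. Each token value has probability at most $a$, so $A$ has probability at most $a^{v(A)}$.

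On $\mathcal T$, the density of $q(y|\cdot)$ with respect to this law is at most $\exp(L\,\mathrm{kl}(\rho\|a)+O(L^{2/3}))$, where $\mathrm{kl}$ is the binary relative entropy. Finally,
$$\mathrm{kl}(\rho\|a)+\kappa\log a=\rho\log\rho-(\rho-\kappa)\log(\rho-\kappa)+(1-\kappa)\log(1-\kappa)=-D(\kappa).\qquad∎$$

**The random code.** Both constructions below use independent uniform sequences $c_0,\dots,c_N$, with $N=\lceil e^{RL}\rceil$ and $0<R<C$. Up to $o(1)$ in total variation, these will form the support of $p_0$, and we will be able to take $X=c_0$.

By Chernoff's bound and $C=\mathrm{kl}(\rho\|1/K)$, each other codeword agrees with $Y$ in at least $\rho L-L^{2/3}$ positions with probability at most $e^{-CL+o(L)}$. A union bound gives (H1). Only (H2) remains to be proved.

## C Hiding from the exact denoiser

Fix $\gamma,\kappa,\delta$ satisfying (3), and choose $R$ with
$$\gamma+\kappa\log K+3\kappa\log(2e/\kappa)<R<C.$$
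Set
$$J=\lceil(KL+1)e^{\gamma L}\rceil,\qquad k=\lfloor\kappa L\rfloor,\qquad M=\sum_{j\le k}2^j\binom Lj,\qquad\theta=\frac1{2MK^k}.$$
Since $\sum_{j\le k}\binom Lj\le\kappa^{-\kappa L}(1+\kappa)^L$, we have $M\le(2e/\kappa)^{\kappa L}$. Therefore

$$JK^{-\delta L}\to0,\qquad\frac{N\theta}{JM^2}\ge e^{\Omega(L)}. \tag{5}$$

Call a cylinder $A$ *harmless for $x$* if $v(A)\le k$, or if at least $\delta L$ of its visible tokens differ from those of $x$.

### C.1 Harmless queries cannot isolate a point

**Lemma 3.** For large $L$, let $f$ be a linear combination of indicators of at most $J$ cylinders, all harmless for $x$. Then the set
$$B=\{u\in\mathsf X:|f(u)|\ge|f(x)|/M\}$$
has uniform measure at least $\theta$.

*Proof.* Draw $\zeta$ uniformly from $\mathsf X$. For $T\subseteq[L]$, let $z_T$ equal $x$ on $T$ and $\zeta$ elsewhere.

A cylinder in the combination with $v(A)>k$ conflicts with $x$ at $\delta L$ or more positions. It can contain some $z_T$ only if $\zeta$ takes the prescribed value at every such position. This has probability at most $K^{-\delta L}$. By (5), with probability at least $1/2$, none of these cylinders contains any $z_T$.

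On that event, $F(T)=f(z_T)$ is a sum of functions that each depend on at most $k$ coordinates of the indicator of $T$. It is thus a multilinear polynomial of degree at most $k$. Möbius inversion gives
$$f(x)=F([L])=\sum_{|S|\le k}\ \sum_{T\subseteq S}(-1)^{|S\setminus T|}F(T).$$
The sum has $M$ terms, so $z_T\in B$ for some $T$ with $|T|\le k$.

There are at most $M$ such sets $T$. For each, the law of $z_T$ has density at most $K^k$ with respect to the uniform measure. Hence $1/2\le MK^k|B|/K^L$. ∎

Write $\|f\|^2=\sum_{i=1}^Nf(c_i)^2$. This seminorm does not involve $c_0$.

**Lemma 4.** With probability $1-o(1)$ over $c_1,\dots,c_N$, the inequality
$$f(x)^2\le L^{-6}\|f\|^2$$
holds simultaneously for all $x$ and all $f$ as in Lemma 3.

*Proof.* We count the sets $\{|f|\ge1\}$, where $f$ combines $J$ cylinders. There are at most $(K+1)^{LJ}$ lists of cylinders. For a fixed list, the set is determined by the signs of the $2K^L$ quantities $f(u)\pm1$, which are affine in the coefficients.

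Any $s$ affine functions on $\mathbb R^J$ have at most $(2s+1)^J$ sign patterns. Indeed, the maximal number satisfies $\Phi(s,J)\le\Phi(s-1,J)+2\Phi(s-1,J-1)$, with $\Phi(0,J)=\Phi(s,0)=1$. So there are $e^{O(LJ)}$ sets in total.

A fixed set of measure at least $\theta$ contains fewer than $N\theta/2$ of the codewords, counted with multiplicity, with probability at most $e^{-N\theta/8}$. By (5) and a union bound, with probability $1-o(1)$ this happens for none of the sets counted above.

If $f(x)\neq0$, apply this and Lemma 3 to $Mf/|f(x)|$. By (5), for large $L$,
$$\|f\|^2\ge\frac{N\theta}{2M^2}f(x)^2\ge L^6f(x)^2.\qquad∎$$

### C.2 Random weights conceal the clean sequence

Let $w_0,\dots,w_N$ be independent $\mathcal N(1,\sigma^2)$ variables with $\sigma=L^{-2}$. If $|w_i-1|\le1/L$ for all $i$, let $p_0$ put mass proportional to $w_i$ on $c_i$, adding the masses of repeated codewords. Otherwise let $p_0$ be uniform. The second case has probability at most $2(N+1)e^{-L^2/2}=o(1)$.

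**Lemma 5.** This sequence is $\gamma$-hiding for denoiser calls.

*Proof.* **Reduction to linear measurements.** In the first case above, the index of the sampled codeword is within $O(1/L)$ of uniform in total variation. By exchangeability, at a cost of $o(1)$ we may take $X=c_0$, with independent, unconditioned Gaussian weights. This also gives (H1), as shown in Appendix B.

A denoiser answer at $A$ is determined by the unnormalized masses of $A$ and of its at most $KL$ refinements by one token. We may therefore give the algorithm $J$ exact mass queries instead. We extend it arbitrarily, within this budget, to answers that do not come from a positive measure.

Compare two experiments, in which a query $A$ returns
$$\sum_{i=1}^Nw_i\mathbb 1_A(c_i)+\iota\,w_0\mathbb 1_A(X).$$
The *real* experiment has $\iota=1$ and the *null* experiment has $\iota=0$. The null experiment produces a blind law.

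**Null queries are harmless.** If $A$ is not harmless for $X$, masking its fewer than $\delta L$ conflicting positions gives a cylinder that contains $X$ and has more than $(\kappa-\delta)L$ visible positions. There are at most $e^{h(\delta)L}$ choices of positions to mask.

Null queries are independent of $X$ given $Y$. By Lemma 2 with parameter $\kappa-\delta$, the probability that some null query is not harmless is at most
$$\mathbb P(\mathcal T^c)+Je^{(h(\delta)-D(\kappa-\delta))L+o(L)}=o(1).$$

Call a list of queries *safe* if $f(X)^2\le L^{-6}\|f\|^2$ for every $f$ in the span of their indicators. By Lemma 4, the complete null list is safe with probability $1-o(1)$.

**Safe transcripts are close.** Condition on all codewords, $Y$, $w_0$ and the algorithm's coins. The only remaining randomness is $w=(w_1,\dots,w_N)$. Stop each experiment just before the first query that would make its list unsafe. The stopping rule is the same function of the transcript in both experiments.

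At query $j$, subtract from $\mathbb 1_{A_j}$ a combination of earlier indicators so that the residual $g_j$ is orthogonal to them for the seminorm $\|\cdot\|$. Subtracting the same combination of earlier answers shows that, given the past, the new answer is equivalent to
$$\sum_{i=1}^Nw_ig_j(c_i)+\iota\,w_0g_j(X). \tag{6}$$

If $\|g_j\|=0$, safety forces $g_j(X)=0$, so (6) vanishes in both experiments. Otherwise normalize so that $\|g_j\|=1$. Earlier answers reveal only the projection of $w$ on the span of the earlier evaluation vectors, and $(g_j(c_i))_{i\ge1}$ is orthogonal to that span. Conditionally on the past, (6) is therefore Gaussian with variance $\sigma^2$ in both experiments. The two means differ by $w_0g_j(X)$.

Along any stopped transcript, $f=\sum_jg_j(X)g_j$ satisfies
$$f(X)=\|f\|^2=\sum_jg_j(X)^2.$$
Safety then gives $\sum_jg_j(X)^2\le L^{-6}$. By the chain rule, the relative entropy between the stopped transcripts is at most
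$$\frac{w_0^2L^{-6}}{2\sigma^2}=\frac{w_0^2}{2L^2}.$$

By Pinsker's inequality, the stopped transcripts can be coupled to agree except with probability $|w_0|/(2L)$. If they agree and the null run is not stopped, the complete runs agree. Averaging over the conditioning proves (H2). ∎

### C.3 Proof of Propositions 2 and 3

By (2) and (3), we have $\gamma<\log K-C$. Lemmas 1 and 5 therefore give both lower bounds. It remains to estimate $\gamma_K(\alpha)$.

For positivity, choose $\kappa\in(0,\alpha]$ so small that $\kappa\log K+3\kappa\log(2e/\kappa)<C$. Next choose $\delta$ so small that $D(\kappa-\delta)>h(\delta)$. Then (3) holds for all sufficiently small $\gamma>0$.

For large $K$, take $\delta=1/\log K$ and $\kappa=\alpha-7/\log K$. Any $\gamma$ satisfying the first condition of (3) is below $\log2$, so it satisfies the second. Since $\kappa\log(2e/\kappa)\le\log(2e)$, the left side of the third is at most
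$$\log2+\alpha\log K-7+3\log(2e)<\alpha\log K-\log2\le C.$$
Consequently, by (1) and $\rho=\alpha+O(1/K)$,
$$\gamma_K(\alpha)\ge D\Big(\alpha-\frac8{\log K}\Big)-h\Big(\frac1{\log K}\Big)=h(\alpha)-O\Big(\frac{\log\log K}{\log K}\Big).\qquad∎$$

## D Proof of Proposition 4

Choose $\kappa$ and $R$ with $\gamma<D(\kappa)$ and $\kappa\log K<R<C$. Let $p_0$ be the empirical distribution of $c_0,\dots,c_N$. By exchangeability we may take $X=c_0$, and (H1) holds.

The null oracle uses only $c_1,\dots,c_N$, so it produces a blind law. Let $N_A$ be the number of these codewords in $A$. We couple the real oracle to it as follows: return $X$ with probability $\mathbb 1_A(X)/(1+N_A)$, and otherwise return the null answer.

Apply Chernoff's bound and a union bound over the $(K+1)^L$ cylinders. With probability $1-o(1)$, every $A$ with $v(A)\le\kappa L$ satisfies
$$N_A\ge\tfrac12NK^{-v(A)}\ge\tfrac12K^{\kappa L-v(A)}.$$

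Condition on such a code, on $Y$ and on the null run. For each query $A$ of that run, Lemma 2 gives
$$\mathbb E\Big[\frac{\mathbb 1_{\mathcal T}\mathbb 1_A(X)}{1+N_A}\Big]\le e^{-D(\kappa)L+o(L)}\times\begin{cases}2(aK)^{v(A)-\kappa L},&v(A)\le\kappa L,\\[2pt] a^{v(A)-\kappa L},&v(A)>\kappa L.\end{cases}$$
Both factors are at most $2$, because $1/K\le a<1$. The two runs thus differ with probability at most $o(1)+e^{(\gamma-D(\kappa))L+o(L)}=o(1)$. This proves (H2), and Lemma 1 applies by (2). ∎

## E Proof of Proposition 5

### E.1 Comparing the two channels

Fix $\alpha\in(0,1)$. We use a density $\kappa\in(0,\alpha]$ such that, for every random token $\xi$ with noisy version $\xi'$ at level $\alpha$,

$$I(\xi;\xi')\le\kappa H(\xi). \tag{7}$$

The choice $\kappa=\alpha$ always works, because uniform noise can be obtained by masking and then filling the masks at random.

For $K=2$, the choice $\kappa=C/\log2$ works too. Mrs. Gerber's Lemma [15] states that the output entropy of a binary symmetric channel is a convex function of its input entropy. Hence $I(\xi;\xi')$ is convex in $H(\xi)$, with value $0$ at $0$ and value $C$ at $\log2$. This gives (7).

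Let $S$ include each position independently with probability $\kappa$, independently of $X$. For every law of $X$ on $\mathsf X$,

$$I(X;Y)\le H(X^S\mid S). \tag{8}$$

This is the standard tensorization of (7). To verify it, let $Z$ be $X$ masked outside $S$, drawn independently of $Y$ given $X$, and put $O_\ell=(Z^{<\ell},Y^{>\ell})$. Telescoping gives
$$I(X;Z)-I(X;Y)=\sum_\ell\big[I(X^\ell;Z^\ell\mid O_\ell)-I(X^\ell;Y^\ell\mid O_\ell)\big].$$
Each term is nonnegative by (7), applied conditionally on $O_\ell$. Finally, $I(X;Z)=H(X^S\mid S)$.

### E.2 The importance weights

Draw $X\sim p_0$ and $S$ independently. Set $Y^S=X^S$, and apply $q_{\alpha'}$ outside $S$. Since $\kappa+(1-\kappa)\alpha'=\alpha$, the pair $(X,Y)$ has the UDM law at level $\alpha$.

Let $P_y$ be the law of $(S,X)$ given $Y=y$, and let $G_y$ be the proposal law in Algorithm 1. The density of $P_y$ with respect to $G_y$ is
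$$\Lambda_y(S,x)=\frac{p_0(x^S)\,q_{\alpha'}(y^{S^c}|x^{S^c})}{p_t(y)},$$
and is zero on proposals that return $\bot$.

**Lemma 6.** For every $\varepsilon>0$, we have $\log\Lambda_Y(S,X)\le(D(\kappa)+4\varepsilon)L$ with probability $1-o(1)$, uniformly over $p_0$.

*Proof.* Write $\log\Lambda_Y(S,X)=U+V$, where
$$U=\log\frac{q_{\alpha'}(Y^{S^c}|X^{S^c})}{q(Y|X)},\qquad V=\log\frac{q(Y|X)}{p_t(Y)}+\log p_0(X^S).$$

The variable $U$ is a sum of $L$ independent bounded terms whose laws do not depend on $p_0$. By Bayes' rule, its mean is $I(S;X,Y)$. An agreeing position belongs to $S$ with conditional probability $\kappa/\rho$, and a disagreeing position never does. So this mean is $D(\kappa)L$, and $U\le(D(\kappa)+\varepsilon)L$ with probability $1-o(1)$.

To control $V$, choose $\eta\in(0,1)$ with $-\log(1-\eta)\le\varepsilon$. Let $\tilde p$ be the result of passing $p_0$ through $q_{1-\eta}$. Then
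$$\tilde p(x^S)\ge e^{-\varepsilon L}p_0(x^S),\qquad\frac\eta K\le\frac{\tilde p(x^{S\cup\{\ell\}})}{\tilde p(x^S)}\le1.$$
Define $\tilde V$ by replacing $p_0(X^S)$ with $\tilde p(X^S)$ in $V$. Thus $V\le\tilde V+\varepsilon L$.

Changing one token of $y$ changes each of $q(y|x)$ and $p_t(y)$ by a factor of at most $K\rho/(1-\alpha)$. Given $X=x$, the variable $\tilde V$ is therefore a function of the independent pairs $(\mathbb 1\{\ell\in S\},Y^\ell)$ with differences bounded in terms of $K,\alpha,\eta$ only. Put $\phi(x)=\mathbb E[\tilde V\mid X=x]$. McDiarmid's inequality gives $\tilde V\le\phi(X)+\varepsilon L$ with probability $1-o(1)$.

It remains to bound $\pi=p_0(\phi>\varepsilon L)$. Suppose $\pi>0$. Let $p_0'$ be $p_0$ conditioned on this event, and use primes for quantities computed with input law $p_0'$. Since $p_t'\le p_t/\pi$ and cross-entropy is at least entropy, (8) yields
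$$\begin{aligned}\varepsilon L<\mathbb E'\phi(X)&=I'(X;Y)+\mathrm{KL}(p'_t\|p_t)+\mathbb E'\log\tilde p(X^S)\\&\le I'(X;Y)+\log\frac1\pi-H'(X^S\mid S)\ \le\ \log\frac1\pi .\end{aligned}$$
Hence $\pi\le e^{-\varepsilon L}$, and $V\le3\varepsilon L$ with probability $1-o(1)$. ∎

### E.3 Estimation and resampling

Take $m=\lceil e^{(D(\kappa)+5\varepsilon)L}\rceil$ and $B=e^{(D(\kappa)+4\varepsilon)L}$. For a proposal $(S,x)$, write
$$p_0(x^S)=\prod_{\ell\in S}\pi_\ell,\qquad\pi_\ell=p_0\big(x^\ell\mid x^{S\cap[\ell-1]}\big).$$

Estimate each $\pi_\ell$ by its frequency in $L^{10}$ posterior calls, subtract $L^{-4}$, and take the positive part. Call the result $\hat\pi_\ell$, and use $\hat p=\prod_{\ell\in S}\hat\pi_\ell$ in Algorithm 1. By Hoeffding's inequality, all estimates in the run satisfy
$$\pi_\ell-2L^{-4}\le\hat\pi_\ell\le\pi_\ell,$$
except with probability $2mLe^{-2L^2}=o(1)$. For the analysis we clip the estimates to these intervals, which changes the output law by $o(1)$.

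Call $(S,x)$ *good for $y$* if $\Lambda_y(S,x)\le B$ and all its factors $\pi_\ell$ are at least $L^{-2}$. Under the joint law of Section E.2, $S$ is independent of $X$, so each factor is below $L^{-2}$ with probability at most $K/L^2$. Together with Lemma 6, this gives $\mathbb E\,P_Y(\text{not good})=o(1)$.

Divide all weights by the common factor $p_t(y)$. Every weight is then at most $\Lambda_y$, and the weight of a good proposal is at least $(1-2/L)\Lambda_y$. Let $Z_2,\dots,Z_m$ be independent proposals, so that $\mathbb E\Lambda_y(Z_i)=1$. For good $z$, symmetry and Jensen's inequality give
$$\begin{aligned}\mathbb P(\text{select }z)&\ge mG_y(z)\,\mathbb E\left[\frac{(1-2/L)\Lambda_y(z)}{\Lambda_y(z)+\sum_{i\ge2}\Lambda_y(Z_i)}\right]\\&\ge\Big(1-\frac2L\Big)\frac m{B+m}\,P_y(z).\end{aligned}$$

The selected pair is thus within $P_y(\text{not good})+2/L+B/m$ of $P_y$ in total variation. Averaged over $Y\sim p_t$, the returned sequence is within $o(1)$ of the UDM posterior, uniformly over $p_0$. The number of calls is at most $m(1+L^{11})$.

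### E.4 The reverse chain

Start from a uniform sequence at time $1$, where the posterior is $p_0$ and takes one call. At every interior time, use Algorithm 1. After each posterior draw, sample the next state from the bridge. No hidden state is kept.

Couple this chain to the exact reverse chain until their first disagreement. The path error is at most the sum of the averaged posterior errors, which is $o(1)$ on a fixed grid.

For $K=2$, take $\kappa=C/\log2$ at each level, so that $D(\kappa)=\Gamma_2(\alpha)$. For general $K$, take $\kappa=\alpha$, so that $D(\kappa)=\alpha\log K-C$. In both cases, for sufficiently small $\varepsilon$ and large $L$, the total number of calls is at most $e^{\gamma L}$. ∎
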